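# Boolean Anchors Simulate Real Anchors in $k$-Nearest Neighbor Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-nearest neighbor representation computes a Boolean function by a majority vote among the $k$ labeled points (anchors) closest to the input. DiCicco, Podolskii and Reichman characterized the functions with small representations, allowing variables to be duplicated and constants to be added. Their characterization has two tiers. Real anchors correspond to order statistics of linear forms with arbitrary weights, and Boolean anchors to those with polynomial weights.

We show that the two tiers merge at quasi-polynomial cost when $k$ is unrestricted. If an $n$-variate function has a representation with $m$ real anchors, then it has a Boolean one whose size and dimension are $(mn)^{O(\log mn)}$. At quasi-polynomial size, both models turn out to equal decision trees of polylogarithmic depth that query depth-two majority circuits. At polynomial size, we characterize Boolean anchors exactly by a model with no bound on the weights. Finally, we show that the dimension has to grow, and we determine the exponent of this growth for inner product.

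## 1 Introduction

A basic question about a numerical model of computation is how much power it draws from precision. For threshold circuits the answer is known: one extra layer removes the need for large weights [GHR92]. We ask the same question about the $k$-nearest neighbor rule.

Hajnal, Liu and Turán [HLT22] introduced nearest neighbor complexity in two versions, with anchors in $\mathbb R^n$ or in $\{0,1\}^n$. The main results of DiCicco, Podolskii and Reichman [DPR24] describe the polynomial-size classes for both:
$$\overline{\mathsf{NN}}=\mathsf{mpPTF}(\infty),\qquad \overline{\mathsf{HNN}}=\mathsf{mpPTF}(\mathrm{poly}(n)),$$
$$\overline{\mathsf{kNN}}=\mathsf{kSTAT},\qquad \overline{\mathsf{kHNN}}=\widehat{\mathsf{kSTAT}}.$$
The first line concerns $k=1$ and the second arbitrary $k$. The letter $\mathsf H$ indicates Boolean anchors, and the bar indicates closure under substitution of variables. In each equality, the right-hand class compares the minima, or other order statistics, of two families of linear forms. The weights are arbitrary for real anchors and polynomial for Boolean anchors.

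The construction of Boolean anchors in [DPR24] encodes weights in unary. For general real anchors it therefore gives nothing better than the trivial representation with $2^n$ anchors.

**Our results.** Our main result, Theorem 2, reduces this cost from exponential to quasi-polynomial. For every $k$, a representation with $m$ real anchors can be converted to one with $(mn)^{O(\log mn)}$ Boolean anchors. The dimension obeys the same bound, and the value of $k$ changes. In particular, every function in any of the classes above has a Boolean representation of size $n^{O(\log n)}$, and the two equalities for arbitrary $k$ become one at quasi-polynomial size.

This common class has a description in terms of standard circuits (Corollary 2). It consists of the functions computed by decision trees of polylogarithmic depth with $\mathsf{MAJ}\circ\mathsf{MAJ}$ queries of quasi-polynomial size.

The proof rests on a new exact characterization of $\overline{\mathsf{kHNN}}$ (Theorem 1). A *selection query* returns the $r$-th satisfied equation in a list of linear equations with arbitrary weights. One such query captures $\overline{\mathsf{kHNN}}$, and so does any constant number of adaptive queries. We then show that $O(\log mn)$ selection queries locate the $k$-th nearest of $m$ real anchors.

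Lastly, we measure how much substitution a simulation needs (Theorem 3). Inner product has a representation with $O(n)$ real anchors [DPR24]. We show that polynomially many Boolean anchors suffice in dimension $O(n^{3/2})$, whereas $2^{n^{\Omega(\epsilon)}}$ are needed in dimension $n^{3/2-\epsilon}$.

**Related work.** The closest earlier results are the inclusions of $\mathsf{SYM}\circ\mathsf{THR}$ and of small-weight exact linear decision lists in $\widehat{\mathsf{kSTAT}}$ [DPR24]. Theorem 1 extends both, and Lemma 5 below combines two gadgets from that paper. For $k=1$, a quasi-polynomial simulation with a larger exponent can be assembled from $\mathsf{NN}\subseteq\mathsf{OR}\circ\mathsf{AND}\circ\mathsf{THR}$ and the depth reduction of [BT94]. That route does not cover large $k$, where the comparisons between distances have to be counted. In [HLT22], a selection algorithm is used to simulate $m$ anchors by a linear decision tree of depth $O(m)$.

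Kilic, Sima and Bruck [KSB23, KSB24] study the precision of anchors for particular families of functions with $k=1$. Anthony [Ant26] proves counting bounds for all $k$ and exact bounds for Boolean anchors with $k=1$. Redina [Red26] controls size and precision when a function is changed at few inputs. These works do not give a general simulation of real anchors by Boolean ones.

Truncating weights and reducing them modulo small primes is the standard way to remove large weights from threshold gates [GHR92, Hof96, HP10]. Our search follows the outline of Hoare's selection algorithm [Hoa61]. The new ingredients are the composition of adaptive queries into a single vote (Lemma 4) and a deterministic way to discard a constant fraction of the anchors with a constant number of queries (Lemma 6).

**Organization.** Section 2 fixes the definitions. Section 3 characterizes Boolean anchors by selection queries, and Section 4 proves the simulation. Section 5 concerns the dimension. Appendix A proves two known lemmas, in the form we need, and Theorem 3.

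## 2 Preliminaries

We use the following conventions.

- Vectors are bold, and $\Delta$ is squared Euclidean distance.
- A *form* is an affine function on $\{0,1\}^n$. The *weight* of an integer form is the largest absolute value of a coefficient, including the constant term.
- $[A]$ is $1$ if $A$ holds and $0$ otherwise.
- Logarithms are binary, and size parameters in asymptotic bounds are at least $2$.

### 2.1 Boolean functions

**Definition 1.** A *substitution* is a map $v:\{0,1\}^n\to\{0,1\}^D$ each of whose coordinates is a variable or a constant. A *representation* of $f$ in *dimension* $D$ consists of a substitution $v$, disjoint finite sets of anchors $P,N\subseteq\mathbb R^D$, and an integer $1\le k\le|P\cup N|$. For every $\mathbf x$, and however ties in distance are broken, we require
$$f(\mathbf x)=1\iff\text{at least half of the $k$ anchors nearest to $v(\mathbf x)$ lie in $P$.}$$
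The representation is *Boolean* if $P,N\subseteq\{0,1\}^D$. It is *tie-free* if the set of $k$ nearest anchors is unique for every $\mathbf x$.

Tie-freeness is assumed in [HLT22] and in the proofs of [DPR24]. Our simulations accept the more liberal definition and produce tie-free representations, so they hold under either convention.

Since $x_i^2=x_i$, the distance from $v(\mathbf x)$ to an anchor is a form in $\mathbf x$. Put $k^+=\lceil k/2\rceil$ and $k^-=k+1-k^+$. Let $\alpha(\mathbf x)$ be the $k^+$-th smallest distance to $P$, and let $\beta(\mathbf x)$ be the $k^-$-th smallest distance to $N$. The vote is $1$ exactly when the $k^+$-th anchor of $P$ precedes the $k^-$-th anchor of $N$. Thus the anchors represent a nonconstant $f$ if and only if
$$\alpha<\beta\ \text{ on } f^{-1}(1)\qquad\text{and}\qquad\beta<\alpha\ \text{ on } f^{-1}(0).\tag{1}$$

In the other direction, small forms are Hamming distances.

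**Lemma 1** (essentially [DPR24]). *Let $L_1,\dots,L_m$ be integer forms, not necessarily distinct. Suppose their variable coefficients are at most $W$ and their constant terms at most $C$ in absolute value. Then there are a substitution $v$ into dimension $O(nW+C+\log m)$, distinct Boolean anchors $\mathbf a_1,\dots,\mathbf a_m$, and a constant $\Theta$ such that $\Delta(v(\mathbf x),\mathbf a_i)=2L_i(\mathbf x)+\Theta$ for all $i$ and $\mathbf x$.*

A *threshold gate* is a function $[L\ge0]$ and an *exact gate* is a function $[L=0]$, where $L$ is a form. Every gate of either kind can be written with an integer form of weight $2^{O(n\log n)}$ [Mur71, BHPS10].

**Definition 2.** An *$s$-event* is a Boolean function that is the sum, over the reals, of at most $s$ exact gates. In particular, at most one of these gates is satisfied at any input.

**Lemma 2** (see [HP10]).

1. *The conjunction of an $s$-event and an $s'$-event is an $ss'$-event.*
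2. *For an integer form $L$, the function $[L\equiv\rho \pmod p]$ is an $(n+1)$-event whose gates have weight $O(np)$.*
3. *A Boolean function of a constant number of threshold gates is a $\mathrm{poly}(n)$-event.*

For an integer form $L$, let $L^{(t)}$ be obtained by replacing every coefficient $w$ by $\lfloor w/2^t\rfloor$. Then
$$0\le L(\mathbf x)/2^t-L^{(t)}(\mathbf x)<n+1.\tag{2}$$

### 2.2 Function classes

**Definition 3** ([DPR24]). $\overline{\mathsf{kNN}}$ consists of the functions having a representation with polynomially many anchors in polynomial dimension, for some $k=k(n)$. $\overline{\mathsf{kHNN}}$ is the same class with Boolean anchors.

A *$\mathsf{kSTAT}$ inequality* is given by two families of forms and two integers $k_1,k_2$. It is true when the $k_1$-th smallest value in the first family is less than the $k_2$-th smallest in the second. The class $\mathsf{kSTAT}$ allows polynomially many forms, and $\widehat{\mathsf{kSTAT}}$ also requires integer forms of polynomial weight.

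The prefix $\mathsf q$ on a class replaces all polynomial bounds by $2^{(\log n)^{O(1)}}$.

## 3 Selection queries vs. Boolean anchors

This section shows that a vote of Boolean anchors can carry out an adaptive computation, at a polynomial factor per step.

**Definition 4.** A *selection query* of size $s$ is a list of exact gates $E_1,\dots,E_s$ of arbitrary weight, together with an *index* $r\in\{1,\dots,s\}$. Its answer is the position of the $r$-th satisfied gate, or "none" if fewer than $r$ gates are satisfied.

A *selection tree* is a decision tree whose nodes ask selection queries and branch on the answers. $\mathsf{SEL}$ is the class of functions computed by selection trees of depth one with a query of polynomial size.

**Remark 1.** A list may contain events in place of gates, since each event can be replaced by its gates, written consecutively. A selection query can also *count* how many of $s$ events hold. To do so, append $s+1$ always-true gates and take $r=s+1$. If $c$ events hold, the answer is the $(s+1-c)$-th appended gate.

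**Theorem 1.**
$$\overline{\mathsf{kHNN}}=\mathsf{SEL}.$$
*Moreover, if $f$ is computed by a selection tree of depth $h\ge1$ with queries of size at most $s$, then $f$ has a tie-free Boolean representation whose number of anchors and dimension are $(sn)^{O(h)}$.*

The proof takes three lemmas. Call a query *regular* if the number of satisfied gates is the same at every input and is at least $r$. A *labeled* regular query assigns a bit to each gate and computes the bit of the selected gate.

**Lemma 3.** *The answer to a selection query of size $s$ is determined by the answer to a regular query of size and weight $\mathrm{poly}(s,n)$.*

*Proof.* Write $E_i=[\Lambda_i=0]$, where $\Lambda_i$ is an integer form, $|\Lambda_i(\mathbf x)|\le2^b$ and $b=O(n\log n)$. Let $T=sb+1$. Replace $E_i$ by the block of events $[p\mid\Lambda_i]$, where $p$ ranges over the first $T$ primes. These primes are $O(T\log T)$.

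If $E_i$ is satisfied, all $T$ events of its block hold. Otherwise at most $b$ of them hold, so the blocks of unsatisfied gates contribute fewer than $T$ true events altogether. Hence the $rT$-th true event lies in the block of the $r$-th satisfied gate, and it exists exactly when that gate does.

Expand the events by Lemma 2(2). This gives $s'\ge rT$ gates $[\Lambda=0]$ whose forms take values in some range $[-R,R]$, with $s',R\le\mathrm{poly}(s,n)$. For each of them, append to the end of the list all gates $[\Lambda=c]$ with $0<|c|\le R$. Exactly $s'$ gates are now satisfied at every input. With index $rT$, an appended gate is selected precisely when the original answer was "none". ∎

**Lemma 4.** *A selection tree of depth $h$ whose queries are regular and have size at most $S$ is equivalent to one labeled regular query of size at most $(2S^2)^h$. This query uses only the gates of the tree and the always-true gate.*

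*Proof.* We use induction on $h$. A leaf is a single always-true gate with the leaf's label.

Let the root have gates $E_1,E_2,\dots$ and index $r$, and let $\sigma$ be its number of satisfied gates. By induction, the subtree for answer $i$ is a labeled regular list $\mathcal L_i$ of size at most $\ell=(2S^2)^{h-1}$. Let it have index $r_i$ and $\sigma_i$ satisfied gates. Set
$$K=\sum_i\sigma_i\le S\ell,\qquad o_i=\sigma_1+\dots+\sigma_{i-1}+r_i\le K.$$
Concatenate, for $i=1,2,\dots$, the segments
$$\underbrace{E_i,\dots,E_i}_{K-o_i},\ \ \mathcal L_i,\ \ \underbrace{E_i,\dots,E_i}_{o_i},$$
and label the copies of $E_i$ arbitrarily.

Suppose the root selects $E_i$. The earlier segments contain $(r-1)K+\sigma_1+\dots+\sigma_{i-1}$ satisfied gates. Among all satisfied gates of the new list, the one selected by $\mathcal L_i$ therefore has rank
$$(r-1)K+(\sigma_1+\dots+\sigma_{i-1})+(K-o_i)+r_i=rK.$$
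This does not depend on $i$, so the new list with index $rK$ computes the same function as the tree. It always has $(\sigma+1)K$ satisfied gates, and its size is at most $SK+S\ell\le2S^2\ell$. ∎

The last step uses the pairs of opposite forms from the proof of [DPR24, Theorem 8] and the canceling labels from the proof of [DPR24, Theorem 7].

**Lemma 5.** *A function computed by a labeled regular query of size $s$ and weight $W$ has a tie-free Boolean representation with $4s$ anchors in dimension $O(nsW)$.*

*Proof.* Let the gates be $[\Lambda_i=0]$ with labels $\lambda_i$. Let $r$ be the index and $\sigma$ the number of satisfied gates. For each $i$ take the four forms
$$2i+\delta\pm(2s+2)\Lambda_i\qquad(\delta\in\{0,1\}),$$
with label $\lambda_i\oplus\delta$.

If gate $i$ is unsatisfied, two of its forms are negative and have opposite labels, and the other two exceed $2s+1$. If it is satisfied, two forms equal $2i$ and have label $\lambda_i$, and two equal $2i+1$ and have the opposite label.

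Take $k=2(s-\sigma)+4(r-1)+2$, and let $i$ be the selected gate. The $k$ smallest forms are the negative ones, the four forms of each earlier satisfied gate, and the two forms of value $2i$. All other forms are strictly larger. The labels cancel except for the last two, so the vote is $\lambda_i$. Lemma 1 turns the forms into anchors. ∎

*Proof of Theorem 1.* For the quantitative statement, apply Lemma 3 at every node, copying subtrees as needed, and then apply Lemmas 4 and 5. The case $h=1$ gives $\mathsf{SEL}\subseteq\overline{\mathsf{kHNN}}$.

Conversely, take a Boolean representation in dimension $D$ of a nonconstant function. List the gates $[\Delta(v(\mathbf x),\mathbf a)=j]$, for $\mathbf a\in P$ and $0\le j\le D$, in order of increasing $j$. The query with index $k^+$ reveals $\alpha$. A second query reveals $\beta$, and (1) gives $f$. Lemmas 3 and 4 merge the two queries into one of polynomial size. ∎

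Let $\mathsf{ELDL}$ and $\mathsf{LDL}$ be the classes of polynomial-length decision lists of exact gates and of threshold gates. In [DPR24, Theorem 8], $\mathsf{ELDL}$ is placed in $\widehat{\mathsf{kSTAT}}$ under the assumption of polynomial weights. That assumption can now be dropped.

**Corollary 1.** *The class $\overline{\mathsf{kHNN}}=\widehat{\mathsf{kSTAT}}$ contains $\mathsf{ELDL}$ and $\mathsf{LDL}$ with arbitrary weights. It is closed under Boolean combinations of constantly many functions.*

*Proof.* A decision list of events is a selection query with $r=1$. A combination of constantly many functions in $\mathsf{SEL}$ is a selection tree of constant depth. ∎

## 4 Real vs. Boolean anchors

### 4.1 Simulation for arbitrary $k$

**Theorem 2.**
$$\mathsf q\overline{\mathsf{kNN}}=\mathsf{qkSTAT}=\mathsf q\widehat{\mathsf{kSTAT}}=\mathsf q\overline{\mathsf{kHNN}}.$$
*More precisely, suppose that $f:\{0,1\}^n\to\{0,1\}$ has a representation with $m$ real anchors, for any $k$, or is computed by a $\mathsf{kSTAT}$ inequality with $m$ real forms. Then $f$ has a tie-free Boolean representation whose number of anchors and dimension are $(mn)^{O(\log mn)}$.*

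By Theorem 1, it is enough to find an order statistic with few selection queries. A search over its value is too slow, because the value has polynomially many bits. We shrink a set of candidates instead.

In each round we find a scale at which most candidates form a cluster, although no short interval contains almost all of them. A grid of that scale placed over the cluster then splits the candidates well. The location of the cluster has too many bits to be read, so we position the grid relative to a nearby candidate. We find such a candidate by sorting residues modulo a prime, which is chosen once for all rounds.

**Lemma 6.** *Let $L_1,\dots,L_m$ be real forms and let $1\le k\le m$. There is a selection tree of depth $O(\log mn)$, with queries of size $\mathrm{poly}(m,n)$, that outputs the $j$ for which $L_j(\mathbf x)$ is the $k$-th smallest value. Ties are broken by subscript.*

*Proof.* **Integer forms.** Treat the $d=m(n+1)$ coefficients as unknowns. Require them to be nonnegative, and require $L_j(\mathbf x)-L_i(\mathbf x)\ge1$ whenever $i$ precedes $j$ in the given order at $\mathbf x$. This system is feasible: perturb the constant terms of the given forms to break ties, scale, and add a common form.

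Its solution set has a vertex, and all its data lie in $\{0,\pm1\}$. By Cramer's rule, a multiple of that vertex is an integer solution with entries at most $d!$. We may therefore assume that the forms have nonnegative integer coefficients and that the values $y_j=L_j(\mathbf x)$ are distinct at every input.

Put $C=n+3$. Fix $B=\mathrm{poly}(m,n)$ such that $2^B$ exceeds $C$ and all values of the forms.

**Choosing a prime.** Let $\mathcal F$ be the family of forms
$$L_i^{(t)}-L_j^{(t)}-c\qquad(1\le i,j\le m,\quad0\le t<B,\quad c\in\mathbb Z,\ |c|\le C).$$
Their values are less than $2^{B+1}$ in absolute value. Call a prime $p$ *good* for $\mathbf x$ if it divides none of their nonzero values at $\mathbf x$.

Let $\nu(p)$ be the number of $\Lambda\in\mathcal F$ with $p\mid\Lambda(\mathbf x)$, and let $\nu_0$ be the number with $\Lambda(\mathbf x)=0$. Then $\nu(p)\ge\nu_0$, with equality exactly when $p$ is good. Take the first $2^q$ primes, where $2^q$ is the least power of two greater than $(B+1)|\mathcal F|$. Each nonzero value has at most $B+1$ prime divisors, so the average of $\nu$ over these primes is less than $\nu_0+1$.

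Split the primes into two equal halves. The sum of $\nu$ over a half is a count of events, so one query finds it. Keep a half with the smaller sum, and repeat. The average never increases. After $2q=O(\log mn)$ queries, we are left with a good prime $p\le\mathrm{poly}(m,n)$.

**One round.** We maintain two forms $\Lambda_-$ and $\Lambda_+$, determined by the answers so far, such that the desired subscript belongs to
$$I=\{j:\Lambda_-(\mathbf x)<y_j\le\Lambda_+(\mathbf x)\}.$$
Initially they are the constants $-1$ and $2^B$. The tree does not learn the set $I$, but $[j\in I]$ is a conjunction of two threshold gates. By Lemma 2, every list below has size $\mathrm{poly}(m,n)$.

A round begins by counting $u=|I|$. If $u=1$, one more query finds the member of $I$, and we stop. Otherwise we take three steps.

*Step 1: find the scale.* Let $\tau_{ij}$ be the least $\tau\ge0$ with $|y_i-y_j|<2^\tau$. List the events $[i,j\in I\text{ and }\tau_{ij}=\tau]$, over all ordered pairs $(i,j)$ and all $0\le\tau\le B$, in order of increasing $\tau$. Select the $\lceil3u^2/4\rceil$-th true event. Only $u<3u^2/4$ pairs in $I^2$ have $\tau_{ij}=0$, so the selected value is $\tau=t+1$ for some $0\le t<B$. This has two consequences.

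- **(a)** At least $3u^2/4$ pairs in $I^2$ have values differing by less than $2^{t+1}$. So for some $o\in I$, the cluster $Q=\{i\in I:|y_i-y_o|<2^{t+1}\}$ has at least $3u/4$ members.
- **(b)** Fewer than $3u^2/4$ pairs in $I^2$ have values differing by less than $2^t$. So every half-open interval of length $2^t$ contains $y_i$ for fewer than $\frac{\sqrt3}2u$ members $i$ of $I$.

*Step 2: find a point near the cluster.* Put $z_j=L_j^{(t)}(\mathbf x)$. List the events $[j\in I\text{ and }z_j\equiv\rho\pmod p]$ in order of increasing $\rho\in\{0,\dots,p-1\}$. The true events enumerate $I$ sorted by residue. With three queries, find the first, the $\lceil u/2\rceil$-th and the last member in this order. Call them the *references*.

We claim that some reference $j$ satisfies
$$|y_i-y_j|<2C\cdot2^t\qquad\text{for all }i\in Q.\tag{3}$$
By (2), every $i\in Q$ has $|z_i-z_o|<2+(n+1)=C$. Let $A\subseteq\{0,\dots,p-1\}$ be the set of residues of $z_o-C,\dots,z_o+C$. Then more than half of the members of $I$ have their residue in $A$.

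If $A$ is an interval, these members are consecutive in the sorted order, so they include the $\lceil u/2\rceil$-th. Otherwise $A$ is the union of an initial and a final segment, so they include the first or the last. In both cases some reference $j$ satisfies $z_j-z_o\equiv c\pmod p$ with $|c|\le C$.

Since $p$ is good, $z_j-z_o=c$. By (2) again, $|y_j-y_o|<(C+n+1)2^t$. Adding $|y_i-y_o|<2\cdot2^t$ proves (3).

*Step 3: cut along a grid.* Do the following for each of the three references $j$ in turn. The points $y_j+c2^t$, for integers $|c|\le2C$, divide the line into cells that are open on the left and closed on the right. Two cells are unbounded, and the others have length $2^t$. List the events $[y_i\text{ lies in the cell}]$ for all $i\le m$ and all cells, taking the cells from left to right. The $k$-th true event identifies the cell that contains the $k$-th smallest value.

The finite endpoints of this cell are forms $L_j+c2^t$. Compare them with $\Lambda_-$ and $\Lambda_+$, using at most two queries, and replace $(\Lambda_-,\Lambda_+]$ by its intersection with the cell.

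**Progress.** Every update keeps the desired subscript in $I$, and none enlarges $I$. Consider the update made for a reference satisfying (3). If its cell is bounded, fewer than $\frac{\sqrt3}2u$ members survive, by (b). If its cell is unbounded, no member of $Q$ survives, so at most $u/4$ remain, by (a).

Each round thus uses $O(1)$ queries and multiplies $|I|$ by at most $\sqrt3/2$. There are $O(\log m)$ rounds. ∎

*Proof of Theorem 2.* We may assume that $f$ is nonconstant. By (1), a representation with $m$ anchors gives a $\mathsf{kSTAT}$ inequality with $m$ forms. Apply Lemma 6 to each of its two families, and compare the two resulting forms with one further query. This computes $f$ by a selection tree of depth $O(\log mn)$ with queries of size $\mathrm{poly}(m,n)$. Theorem 1 gives the Boolean representation.

In particular, $\mathsf{qkSTAT}\subseteq\mathsf q\overline{\mathsf{kHNN}}$. By (1), each of the other two classes contains $\mathsf q\overline{\mathsf{kHNN}}$ and is contained in $\mathsf{qkSTAT}$. ∎

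**Remark 2.** Lower bounds now transfer from Boolean to real anchors. Suppose that every Boolean representation of $f$ has at least $H$ anchors or dimension at least $H$. Then, for every $k$, the function $f$ needs $2^{\Omega(\sqrt{\log H})}/n$ real anchors.

### 4.2 Characterization by circuits

Majority gates below are unweighted. Repeated wires, constants and negated variables are allowed.

**Corollary 2.** *The class in Theorem 2 consists exactly of the functions computed by decision trees of polylogarithmic depth whose queries are $\mathsf{MAJ}\circ\mathsf{MAJ}$ circuits of quasi-polynomial size.*

*More precisely, $m$ real anchors are simulated by a tree of depth $O(\log^2mn)$ whose circuits have $\mathrm{poly}(m,n)$ wires. Conversely, a tree of depth $h\ge1$ whose circuits have $s$ wires has a Boolean representation with $(sn)^{O(h)}$ anchors and dimension.*

*Proof.* Take the selection tree from the proof of Theorem 2 and apply Lemma 3 to its queries. Binary search answers each of them with $O(\log mn)$ questions of the form "are at least $r$ of the first $i$ gates satisfied?" The gates have polynomial weight, and
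$$[\Lambda=0]=[\Lambda\ge0]+[\Lambda\le0]-1.$$
Hence each question is a $\mathsf{MAJ}\circ\mathsf{MAJ}$ circuit with $\mathrm{poly}(m,n)$ wires.

Conversely, a $\mathsf{MAJ}\circ\mathsf{MAJ}$ circuit is evaluated by counting the true inputs of its top gate. By Lemma 2 and Remark 1, this is one selection query of size $\mathrm{poly}(s,n)$. Now apply Theorem 1. ∎

## 5 Bounds on the dimension of Boolean anchors

Theorem 2 increases the dimension, and some increase is unavoidable. The function $\mathsf{IP}(\mathbf x,\mathbf y)=\langle\mathbf x,\mathbf y\rangle\bmod2$, for $\mathbf x,\mathbf y\in\{0,1\}^n$, has a representation with $O(n)$ real anchors in dimension $2n$ [DPR24]. For Boolean anchors there is a threshold at dimension $n^{3/2}$.

**Theorem 3.**

1. *For every $k$, a Boolean representation of $\mathsf{IP}$ with $m$ anchors in dimension $D$ satisfies*
$$\log(mn)=\Omega\!\left(\Big(\frac{n^{3/2}}{D\log n}\Big)^{2/5}\right).$$
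*The implied constant is absolute.*
2. *$\mathsf{IP}$ has a Boolean representation with $O(n^4)$ anchors in dimension $O(n^{3/2})$.*

The proof is in Appendix A. In low dimension, the statistic $\alpha$ takes few values on a large rectangle, which forces small sign-rank there. In dimension $O(n^{3/2})$, the order statistics of suitable random forms can distinguish all $n+1$ values of $\langle\mathbf x,\mathbf y\rangle$. The representation in part 2 may have ties, although they never affect the vote.

## 6 Conclusion

When $k$ is unrestricted, real and Boolean anchors have the same power up to a quasi-polynomial change in size and dimension. We have not shown that a polynomial change suffices, so $\overline{\mathsf{kNN}}=\overline{\mathsf{kHNN}}$ remains open. By Theorem 1, it would follow from a constant-depth version of Lemma 6. It is also open whether Theorem 2 can be achieved in polynomial dimension, and whether the representation in Theorem 3(2) can be made tie-free.

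## Appendix A: Omitted proofs

### A.1 Proof of Lemma 1

Let $v$ repeat each variable $2W$ times and append $2nW+4C+2\lceil\log m\rceil$ zeros. Consider $L_i=\sum_jw_jx_j+c$.

In the block of $x_j$, give $\mathbf a_i$ exactly $W+w_j$ zeros and $W-w_j$ ones. This block contributes $2w_jx_j+W-w_j$ to the distance. In the next $2nW+4C$ coordinates, place $nW+2C+\sum_jw_j+2c$ ones. In the remaining coordinates, write $i-1$ in binary followed by its complement.

The anchors are distinct, and the distance is $2L_i(\mathbf x)+2nW+2C+\lceil\log m\rceil$. ∎

### A.2 Proof of Lemma 2

(1) For integer forms and sufficiently large $M$, we have $[\Lambda=0]\cdot[\Lambda'=0]=[\Lambda+M\Lambda'=0]$. Expand the product of the two sums.

(2) Reduce the coefficients of $L-\rho$ modulo $p$ into $\{0,\dots,p-1\}$. The resulting form is divisible by $p$ exactly when it equals one of $0,p,\dots,np$.

(3) Write a threshold gate as $[L\ge1]$, where $L$ is an integer form of weight less than $2^b$ and $b=O(n\log n)$. On the cube,
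$$L^{(0)}=L,\qquad L^{(b)}\le0,\qquad 2L^{(t+1)}\le L^{(t)}\le2L^{(t+1)}+n+1.$$
In particular, $L^{(t+1)}\ge1$ implies $L^{(t)}\ge1$. Therefore
$$[L\ge1]=\sum_{t=0}^{b-1}\,[L^{(t)}\ge1\text{ and }L^{(t+1)}\le0]=\sum_{t=0}^{b-1}\ \sum_{c=1}^{n+1}\ \sum_{c'=-n}^{0}[L^{(t)}=c]\cdot[L^{(t+1)}=c'].$$
By part 1, this is a $\mathrm{poly}(n)$-event. The negation of a threshold gate is a threshold gate. A function of constantly many gates is the sum of its minterms, so part 1 completes the proof. ∎

### A.3 Proof of Theorem 3, part 1

We use Forster's theorem [For02]: a real matrix with the strict sign pattern of $M\in\{\pm1\}^{X\times Y}$ has rank at least $\sqrt{|X||Y|}/\|M\|$, where $\|M\|$ is the spectral norm.

**A large rectangle.** Put $W=2D/n$. Since $\mathsf{IP}$ depends on all its variables, $D\ge2n$. For some $n'\ge n/2$ subscripts $i$, the variables $x_i,y_i$ together occupy at most $W$ coordinates of $v$. Set the other variables to zero. The distance to an anchor $\mathbf a$ is then $F_{\mathbf a}(\mathbf x)+G_{\mathbf a}(\mathbf y)$, where both forms are integral and have variable coefficients at most $W$ in absolute value.

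Let $T=W\sqrt{n\ln(4m)}$. By Hoeffding's inequality, each of these forms is farther than $T$ from its mean with probability at most $1/(2m)$. So there are sets $X,Y\subseteq\{0,1\}^{n'}$, each of density at least $1/2$, on which all the forms are within $T$ of their means.

Put $w=\lfloor4T\rfloor+1$. On $X\times Y$, every distance is within $2T$ of its mean. Thus $\alpha$ is within $2T$ of the corresponding order statistic of the means. It therefore takes its values in a set $J$ of at most $w$ integers.

For $j\in J$, let $P_j$ and $N_j$ count the anchors of $P$ and of $N$ at distance at most $j$. Define
$$U_j=2(P_j-k^+)+1,\qquad V_j=2(k^--N_j)-1.$$
By (1), on $X\times Y$ we have $\mathsf{IP}=1$ exactly when $U_j>0$ and $V_j>0$ for some $j\in J$.

View $U_j$ and $V_j$ as matrices on $X\times Y$. Their entries are odd and at most $2m+1$ in absolute value. Each matrix $[F_{\mathbf a}+G_{\mathbf a}\le j]$ has at most $w$ distinct rows, so $U_j$ and $V_j$ have rank at most $mw+1$.

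**Combining the conditions.** We use rational approximation as in [New64, BRS95]. Let $\lambda=\lceil\log(2m+1)\rceil$, and let $e$ be the least even integer with $3^e\ge10w$. Set
$$\pi(z)=\prod_{i=0}^{\lambda}(z+2^i)^e,\qquad\phi(z)=\frac{\pi(z)}{\pi(z)+\pi(-z)}.$$
For $1\le z\le2^\lambda$, each ratio $|z-2^i|/(z+2^i)$ is at most $1$, and one of them is at most $1/3$. Hence $0\le\pi(-z)\le\pi(z)/(10w)$. For $1\le|z|\le2^\lambda$, it follows that the denominator of $\phi$ is positive, that $\phi(z)\in[0,1]$, and that $\phi(z)$ is within $1/(10w)$ of $[z>0]$.

Consequently, with all operations taken entrywise,
$$\sum_{j\in J}\phi(U_j)\phi(V_j)-\tfrac12$$
is positive where $\mathsf{IP}=1$ and negative elsewhere on $X\times Y$.

Multiply by all the denominators. The result is a sum of at most $w+1$ products of at most $2w$ factors. Each factor is a polynomial of degree at most $d=e(\lambda+1)$ in one $U_j$ or $V_j$. Rank is submultiplicative under entrywise products, so the result has rank at most $(w+1)(mw+2)^{2wd}$.

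The sign pattern is, up to negation, a submatrix of a Hadamard matrix of norm $2^{n'/2}$. By Forster's theorem, the rank is at least $2^{n'/2-1}$. Since $d=O(\log w\log m)$, for $w\le n$ we obtain
$$n=O\big(w\log n\,\log^2(mn)\big).$$
The same bound is trivial for $w>n$. Substituting $w=O\big(D\sqrt{\log(mn)/n}\big)$ proves the claim. ∎

### A.4 Proof of Theorem 3, part 2

Write $q=\langle\mathbf x,\mathbf y\rangle$. Set
$$\theta=\frac1{3\sqrt n},\qquad W=\lceil8\sqrt n\,\rceil,\qquad\omega=\frac\theta W\le\frac1{24n},\qquad C=3nW+n.$$

**A random form.** Choose independent uniform signs $\varepsilon_i$, and let $\ell=\sum_i\varepsilon_i(2x_i+2y_i-1)$. At a fixed input, $q$ of the summands are $\pm3$ and the others are $\pm1$. Thus $|\ell|\le3n$, the distribution of $\ell$ is symmetric, and
$$\mathbb E\cos(\theta\ell)=\gamma(q):=(\cos\theta)^{n-q}(\cos3\theta)^q.$$
We have $\gamma(q)\ge(1-\frac1{2n})^n\ge\frac12$ and $\cos3\theta/\cos\theta=1-4\sin^2\theta\le1-\frac1{3n}$. Hence $\gamma(q)-\gamma(q+1)\ge\frac1{6n}$ for $0\le q<n$.

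The function $\Phi(z)=\omega z+\cos(\omega z)$ is nondecreasing. Put $Z=\Phi(C)-\Phi(-C)=2\omega C=O(\sqrt n)$. Independently of $\ell$, choose an integer $c\in(-C,C]$ with
$$\Pr[c\le z]=\frac{\Phi(z)-\Phi(-C)}Z\qquad\text{for integers }|z|\le C.$$
Let $L=W\ell+c$. Since $|q-W\ell|\le C$ and $\omega W=\theta$,
$$\Pr[L(\mathbf x,\mathbf y)\le q]=\frac{\omega q+\gamma(q)\cos(\omega q)-\Phi(-C)}Z=:g(q).$$
On $[0,n]$, the function $\cos(\omega q)$ is decreasing and at least $1/2$. For $0\le q<n$, this gives
$$g(q)-g(q+1)\ge\frac1Z\Big(\frac1{12n}-\omega\Big)\ge\eta:=\frac1{24nZ}=\Omega(n^{-3/2}).$$

**Sampling.** Draw $M=O(n/\eta^2)=O(n^4)$ independent copies of $L$. Let $F(\mathbf x,\mathbf y)$ count those whose value is at most $q$. By Hoeffding's inequality and a union bound over the $4^n$ inputs, some outcome satisfies $|F-Mg(q)|<\eta M/2$ everywhere. Fix it.

Let $F_q^{\min}$ and $F_q^{\max}$ be the extreme values of $F$ over the inputs with inner product $q$. Then $F_{q+1}^{\max}<F_q^{\min}$.

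**The vote.** For odd $q$, set
$$a_q=M+1-F_q^{\min},\qquad b_q=M-F_q^{\max}.$$
For even $q$, exchange the two definitions. Since $F_{q+1}^{\max}<F_q^{\min}$, both sequences are nondecreasing, and they take values in $[0,M+1]$. Put $a_{-1}=b_{-1}=0$.

The positive family consists of the $M$ sampled forms and $a_j-a_{j-1}$ copies of the constant form $j$, for each $0\le j\le n$. The negative family consists of the same $M$ forms and $b_j-b_{j-1}$ copies of each constant $j$. Take $k=2M+1$, so that $k^+=k^-=M+1$.

At an input with $q$ odd, the number of positive forms of value at most $q$ is $F+a_q\ge M+1$. The corresponding number of negative forms is $F+b_q\le M$. Hence $\alpha\le q<\beta$. For even $q$ the roles are reversed, so (1) holds.

There are $O(M)$ forms, with variable coefficients $O(W)$ and constant terms $O(nW)$. Lemma 1 realizes them as distinct Boolean anchors in dimension $O(nW)=O(n^{3/2})$. ∎
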